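# The Infinity-Norm Curvature Integral and the Complexity of High-Order and Large Neighborhood Predictor-Corrector IPMs for LO

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteration count of the first order predictor-corrector interior point method (IPM) for linear optimization (LO) is governed by Sonnevend's curvature integral, which measures the curvature of the central path in the 2-norm. We show that the infinity-norm version of this integral plays the same role for high-order methods. Consider a strictly feasible primal-dual pair with $n$ variables, a starting point close to the central path, and exact arithmetic. Let $T$ be the logarithm of the required gap reduction, and let $\mathcal K$ be $1+T$ plus the infinity-norm integral. The classical small neighborhood method with a Taylor predictor of order $r$ needs at most
$$n^{\frac1{2r+2}}\;2^{\sqrt{\log_2 n}+\mathcal O(\log^{1/4}n)}\;\mathcal K$$
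iterations. Conversely, any method that decreases the gap along $N$ polynomial arcs of degree at most $r$ in that neighborhood has $N+T=\Omega(\mathcal K/r^3)$. Hence, for $r=\lceil\log_2 n\rceil$, the quantity $\mathcal K$ determines $N+T$ on every instance up to a factor $n^{o(1)}$. The term $\sqrt{\log_2 n}$ in the exponent is sharp, including its constant. The main tool is an analytic continuation theorem for the central path. We also give a quadratically convergent large neighborhood method with clipped correctors that needs only $\mathcal O(\mathcal K)$ factorizations, each with $\mathcal O(\log^2 n)$ back-solves.

**Keywords:** Linear Optimization, Predictor-Corrector Method, High-Order Method, Large Neighborhood, Curvature Integral, Quadratic Convergence.

## 1 Introduction

Interior point methods (IPMs), which go back to Karmarkar [9], usually need far fewer iterations than their worst-case bounds allow. The books [19, 23] contain the background used here. We study the Linear Optimization (LO) problem and its dual,
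$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Both problems are assumed to be strictly feasible, which is the interior point condition (IPC). All computations are in exact arithmetic.

A predictor-corrector method reduces the duality gap by extrapolating along the central path $(x(\mu),s(\mu))$ and then restores centrality. The prototype is the small neighborhood algorithm of Mizuno, Todd and Ye (MTY) [12]. Its behavior on an individual problem is well understood. Put
$$K_2=\int_{\mu_1}^{\mu_0}\|\mu x'(\mu)s'(\mu)\|^{1/2}\,\frac{d\mu}\mu,\qquad K_\infty=\int_{\mu_1}^{\mu_0}\|\mu x'(\mu)s'(\mu)\|_\infty^{1/2}\,\frac{d\mu}\mu,\qquad T=\log\frac{\mu_0}{\mu_1}.$$
Sonnevend, Stoer and Zhao [21, 25] bounded the number of first order steps from $\mu_0$ to $\mu_1$ by $\mathcal O(1+K_2+T)$. Monteiro and Tsuchiya [14] proved that $K_2$ gives the exact asymptotics as the neighborhood shrinks. However, $K_2$ grows like $n^{1/4}$ when one merely takes $n$ independent copies of a small problem. The heuristic analysis in [12] suggests that in a large neighborhood only the largest component of $x's'$ should matter. This leads to the quantity
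$$\mathcal K=1+K_\infty+T,$$
which does not change when a problem is replicated.

The obstacle to a theorem of this kind is that a Newton system projects in the 2-norm. A right-hand side with components of size one may produce a direction with a component of order $\sqrt n$. This affects both correctors and high-order derivatives. Gonzaga [7] therefore used multiple centering steps in the large neighborhood, and two other remedies have been developed. The first is to use high-order predictors [8, 11, 13, 22]. The second is to change the search direction, for instance by self-regular proximity functions [16, 17] or as in Ai and Zhang [1]. Salahi and Terlaky [20] discuss both remedies. Their algorithm switches between an affine scaling and a self-regular predictor, with an $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ bound and quadratic convergence.

These bounds are worst-case bounds. They do not say what either remedy gains on a given problem, and the worst case leaves little room for a gain [5, 15]. The instance-wise bounds of [2, 4] compare an algorithm with the best path made of straight segments. In the small neighborhood, such a path also needs order $n^{1/4}$ segments on replicated problems.

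In this paper we determine what high order gains, and compare it with what a large neighborhood gains. The results are the following.

1. The small neighborhood algorithm with a Taylor predictor of order $r$ takes at most $19\,n^{1/(2r+2)}\Gamma(n)\mathcal K$ iterations, where $\Gamma(n)=2^{\sqrt{\log_2n}+\mathcal O(\log^{1/4}n)}$ (Theorem 4.2). The algorithm is the classical one. The bound involves only first derivatives of the path, although the algorithm uses $r$ of them.
2. Every chain of $N$ polynomial arcs of degree at most $r$ that decreases the gap inside the small neighborhood has $N+T=\Omega(\mathcal K/r^3)$ (Theorem 4.4).
3. The factor $\Gamma(n)$ is sharp up to the lower order term in its exponent. For infinitely many $n$ there are problems with $\mathcal K=\mathcal O(\sqrt{\log n})$ on which every such chain has total degree $\Omega(2^{\sqrt{\log_2n}})$ (Theorem 6.2). For fixed $r$, the exponent $1/(2r+2)$ is sharp too (Proposition 6.3).
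4. A large neighborhood algorithm avoids this factor. It takes $\mathcal O(\mathcal K)$ iterations, each with at most two factorizations and $\mathcal O(\log^2n)$ back-solves (Theorem 5.2), and it converges quadratically (Theorem 5.3).

The main contribution is the first result, together with the continuation theorem behind it and its sharpness. To our knowledge no comparable bound was known for any order $r\ge2$. The fourth result adapts known ideas. Its switching rule is modeled on [20], and its corrector iterates the second order correction of Mehrotra [11]. Truncating a correction goes back to Gondzio [6]. Taming the nonlinearity outside a box is used in the flow algorithms [3, 10], and recentering by a nonlinear fixed point equation is used in [26]. Our examples borrow from [5] the device of repeating inequalities. None of our results improves the worst-case factor $\sqrt n$.

Section 2 collects the basic facts, and Section 3 proves the continuation theorem. Section 4 treats the high-order algorithm and Section 5 the large neighborhood algorithm. Section 6 contains the examples, and Section 7 concludes.

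Our notation is as follows. The symbol $\|\cdot\|$ is the 2-norm, $e$ is an all-one vector of suitable length, and $\log$ is the natural logarithm. Products, quotients, moduli and logarithms of vectors are taken componentwise. We write $z=(x,s)$, omitting $y$, and $\mu_g=x^Ts/n$, which we call the gap. A vector $u$ with $2n$ components is split as $u=(u_x,u_s)$. The length of an interval $I$ is $|I|$.

## 2 IPMs and the Length of the Central Path

Under the IPC, every $w>0$ determines a unique strictly feasible pair $z[w]$ with $xs=w$, and $z[w]$ depends smoothly on $w$ [19]. The central path is $z(\mu)=z[\mu e]$. The small and the large neighborhood consist of the strictly feasible pairs satisfying, respectively,
$$\mathcal N_2(\beta):\ \|xs-\mu_ge\|\le\beta\mu_g,\qquad\qquad \mathcal N_\infty(\beta):\ \|xs-\mu_ge\|_\infty\le\beta\mu_g .$$

At a strictly feasible $z$ consider the Newton system
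$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=xs\,f, \tag{1}$$
and denote its scaled solution by $\mathcal D_zf=(\Delta x/x,\Delta s/s)$. Once the matrix is factorized, each evaluation of $\mathcal D_z$ is one *back-solve*. We allow complex $f$, and write $\mathcal S_z$ for the range of $\mathcal D_z$. Thus $u=\mathcal D_z(u_x+u_s)$ for all $u\in\mathcal S_z$.

Let $\|f\|_z^2=\sum_i x_is_i|f_i|^2/\mu_g$ and $\|u\|_z^2=\|u_x\|_z^2+\|u_s\|_z^2$. Since $\Delta x$ and $\Delta s$ are orthogonal,
$$\|\mathcal D_zf\|_z=\|f\|_z. \tag{2}$$
On the central path $\|\cdot\|_z$ is the 2-norm. The pair $z(e+u)$ satisfies the equality constraints and has products $w^+$ if and only if
$$u=\mathcal D_z\Big(\frac{w^+}{xs}-e-u_xu_s\Big). \tag{3}$$
We shall often use the elementary inequalities
$$\|u_xu_s-v_xv_s\|\le\sqrt2\,\max\{\|u\|_\infty,\|v\|_\infty\}\,\|u-v\|,\qquad \|u_xu_s-v_xv_s\|\le\tfrac12\|u+v\|\,\|u-v\|. \tag{4}$$
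The first one also holds with $\|\cdot\|_z$ in place of the 2-norm.

The *Newton corrector* is the full step (1) with $f=\mu_ge/(xs)-e$. For $\beta\le\frac12$ it maps $\mathcal N_2(\beta)$ into $\mathcal N_2(\beta/2)$, leaves the gap unchanged, and moves along a segment in $\mathcal N_2(\beta)$ [12, 23]. The next fact is also standard.

**Lemma 2.1** *If $z\in\mathcal N_2(\beta)$ with $\beta<1$, then*
$$\|\log z-\log z(\mu_g)\|\le\log\frac1{1-\beta}\qquad\text{and}\qquad\Big\|\frac z{z(\mu_g)}-e\Big\|\le\frac\beta{1-\beta}.$$

**Proof:** Let $w_\theta=(1-\theta)\mu_ge+\theta xs$, so that $w_\theta\ge(1-\theta\beta)\mu_ge$. The derivative of $\log z[w_\theta]$ is $\mathcal D_{z[w_\theta]}((xs-\mu_ge)/w_\theta)$. By (2) its 2-norm is at most $\beta/(1-\theta\beta)$. Integration over $[0,1]$ gives the first bound. The second follows from $\|\exp(v)-e\|\le\exp(\|v\|)-1$. □

Put $p=\mu x'(\mu)/x(\mu)$ and $q=\mu s'(\mu)/s(\mu)$. Then $(p,q)=\mathcal D_{z(\mu)}e$, so that $p+q=e$, $\|(p,q)\|=\sqrt n$ and $pq=\mu x's'$.

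**Definition 2.2** *The length of the central path over an interval $I\subset(0,\infty)$ is*
$$L(I)=\int_I\|(p,q)\|_\infty\,\frac{d\mu}\mu .$$
*Throughout, $0<\mu_1<\mu_0$ are fixed and $L=L([\mu_1,\mu_0])$.*

**Lemma 2.3** *For $I=[\nu,\mu]$ we have*
$$\tfrac12\log\frac\mu\nu\ \le\ \|\log z(\mu)-\log z(\nu)\|_\infty\ \le\ L(I)\ \le\ \sqrt n\,\log\frac\mu\nu .$$
*Moreover, $1+L\le\mathcal K\le1+3L$.*

**Proof:** The first inequality holds because $x_is_i=\mu$ on the path. The next two follow by integration. If $a=\max\{|p_i|,|q_i|\}$, then $a\ge\frac12$ and $|p_iq_i|=a|a-1|$. Therefore $a-1\le|p_iq_i|^{1/2}\le a$, and so $K_\infty\le L\le K_\infty+T$. Together with $T\le2L$ this gives the last claim. □

## 3 Analytic Continuation of the Central Path

The step of a high-order predictor is limited by the size of the complex disc to which the path extends. The value of $\|(p,q)\|_\infty$ at one point says little about this disc. We show that its integral does control the discs on average. The reason is that equation (3) is quadratic. Substituting a polynomial approximation into it doubles the degree and multiplies the 2-norm error by roughly the *infinity-norm* variation of the path. We alternate this operation with subdivision of the interval.

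We need three classical facts [18]. They extend to vector polynomials in any norm by applying linear functionals. Let $\pi$ have degree at most $d$, and let $\|\pi\|\le M$ on $[-1,1]$.

- *Markov's inequality:* $\|\pi'\|\le d^2M$ on $[-1,1]$.
- *Bernstein's inequality:* $\|\pi\|\le M\exp(d\eta)$ on the ellipse $\mathcal E_\eta=\{\cos\phi:|\mathrm{Im}\,\phi|\le\eta\}$.
- *Interpolation:* let $\tilde u$ be the interpolant of degree $d$ of a continuous function $u$ at the Chebyshev nodes, and let $\Lambda\ge1+\log(d+1)$. Then $\max\|\tilde u\|\le\Lambda\max\|u\|$, and $\max\|u-\tilde u\|$ is at most $1+\Lambda$ times the error of best approximation of degree $d$.

The following parameters are used throughout this section:
$$h=\lceil(\log_2n)^{1/4}\rceil,\quad H=2^h,\quad D=h^4+2,\quad\Lambda=1+\log(DH+1),\quad\delta_0=\frac1{1000\Lambda^2}.$$
Note that $\Lambda\ge2$. We define
$$\Gamma(n)=\frac{4D^2}{\delta_0}\,(41H)^{h+1}=2^{h^2+\mathcal O(h)}=2^{\sqrt{\log_2n}+\mathcal O(\log^{1/4}n)}. \tag{5}$$

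**Lemma 3.1** *For real $\phi_0$, the ellipse $\mathcal E_\eta$ contains the disc with center $\cos\phi_0$ and radius $\frac\eta2\max\{\eta,|\sin\phi_0|\}$.*

**Proof:** The distance from $\cos\phi_0$ to a boundary point $\cos(\phi+i\eta)$ is $2S_+S_-$, where $S_\pm=|\sin\frac12(\phi\pm\phi_0+i\eta)|$. The identity $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ gives $S_\pm\ge\eta/2$ and $S_++S_-\ge|\sin\phi_0|$. □

**Lemma 3.2** *Let $\pi$ have degree at most $DH$, and let $\|\pi\|\le M$ on an interval $I$. Then $I$ can be divided into $40H$ intervals, on each of which $\pi$ is within $2^{-D}M$ of a polynomial of degree at most $D$.*

**Proof:** We may take $I=[-1,1]$. Put $\eta=1/H$. Divide the range of the angle $\phi=\arccos t$ into $40H$ equal parts. Each part has half-width $\kappa\le\eta/25$. If $\phi_0$ is its midpoint, its image lies within distance
$$\kappa(|\sin\phi_0|+\kappa)\le\tfrac{2\eta}{25}\max\{\eta,|\sin\phi_0|\}$$
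of $\cos\phi_0$. This is less than one sixth of the radius in Lemma 3.1. On that disc $\|\pi\|\le M\exp(D)$ by Bernstein's inequality. By Cauchy's estimates, the Taylor polynomial of degree $D$ at $\cos\phi_0$ has error at most $M\exp(D)\sum_{k>D}6^{-k}\le2^{-D}M$. □

Now fix an interval $I_0$ with $L(I_0)\le\delta_0$ and a point $\bar\mu\in I_0$, and let $\bar z=z(\bar\mu)$. For an interval $I\subseteq I_0$ define
$$E_d(I)=\min_{\deg\pi\le d}\ \max_{\mu\in I}\ \|z(\mu)/\bar z-e-\pi(\mu)\|.$$

**Lemma 3.3** *If $I\subseteq I_0$ and $1\le d\le DH$, then $E_{2d}(I)\le5\Lambda^2L(I)\,E_d(I)$.*

**Proof:** Write $\delta=L(I)$. Choose $\hat\mu\in I$, and let $\hat z=z(\hat\mu)$ and $u(\mu)=z(\mu)/\hat z-e$. By Lemma 2.3, $\|u\|_\infty\le2\delta$ on $I$, and the components of $\hat z/\bar z$ lie between $\exp(-\delta_0)$ and $\exp(\delta_0)$. The Chebyshev interpolant $\tilde u$ of degree $d$ on $I$ therefore satisfies both
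$$\|\tilde u\|_\infty\le2\Lambda\delta\qquad\text{and}\qquad\|u-\tilde u\|\le(1+\Lambda)\exp(\delta_0)E_d(I).$$
The polynomial $\hat u=\mathcal D_{\hat z}((\mu/\hat\mu-1)e-\tilde u_x\tilde u_s)$ has degree at most $2d$. By (2), (3) and (4),
$$\|u-\hat u\|=\|u_xu_s-\tilde u_x\tilde u_s\|\le2\sqrt2\,\Lambda\delta\,\|u-\tilde u\|.$$
Returning to the scaling by $\bar z$ costs another factor $\exp(\delta_0)$. Finally, $2\sqrt2\,\Lambda(1+\Lambda)\exp(2\delta_0)\le5\Lambda^2$. □

**Proposition 3.4** *The interval $I_0$ can be divided into at most $(41H)^{h+1}$ intervals $I$ with $E_D(I)\le3\delta_0$.*

**Proof:** Put $M_j=2\sqrt{2n}\,\delta_0\,2^{-h^2j(j-1)/2}$. For $j=0,\dots,h+1$ we construct a partition of $I_0$ into at most $(41H)^j$ intervals with
$$L(I)\le\delta_0H^{-j},\qquad E_D(I)\le M_j. \tag{6}$$
For $j=0$ we take $I_0$ itself, since $\|z(\mu)/\bar z-e\|\le M_0$ there.

Suppose that $I$ satisfies (6) with $j\le h$. Applying Lemma 3.3 $h$ times gives
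$$E_{DH}(I)\le\big(\tfrac12H^{-j}\big)^hM_j\le\tfrac12M_{j+1}.$$
The best approximating polynomial has norm at most $2M_0$ on $I$. By Lemma 3.2, after dividing $I$ into $40H$ parts, we may replace it by polynomials of degree at most $D$. Because $h^3(h+1)/2\le h^4$, the additional error is at most
$$2^{1-D}M_0\le\tfrac12M_{h+1}\le\tfrac12M_{j+1}.$$
Do this for every interval of the partition. Then also cut at the points that divide $I_0$ into $H^{j+1}$ parts of equal length $L$. The resulting intervals satisfy (6) for $j+1$, and their number is at most $40H(41H)^j+H^{j+1}\le(41H)^{j+1}$.

Since $h^4\ge\log_2n$, we have $M_{h+1}\le3\delta_0$. □

We can now prove the continuation theorem. It covers nearby weighted paths as well, because the iterates of an algorithm are not exactly centered.

**Theorem 3.5** *The interval $[\mu_1,\mu_0]$ can be divided into at most $\Gamma(n)(1+L)$ intervals $J$, each with an associated value $\bar\mu$, such that the following holds for all $\mu\in J$ and all $g\in R^n$ with $\|g\|\le\frac14$.*

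*(i) $|J|\le\mu/1000$ and $\bar\mu\le1.001\mu$.*

*(ii) The curve $\nu\mapsto z[\nu(e+g)]$ extends continuously to the complex disc $|\nu-\mu|\le|J|$. The extension is holomorphic inside the disc, and its modulus is componentwise at most $2z(\bar\mu)$.*

**Proof:** Divide $[\mu_1,\mu_0]$ into at most $(1+L)/\delta_0$ intervals $I_0$ with $L(I_0)\le\delta_0$. Divide each of them as in Proposition 3.4, and divide each resulting interval $I$ into $4D^2$ equal parts $J$. The total number is as claimed. By Lemma 2.3 the endpoints of $I_0$ have ratio at most $\exp(2\delta_0)\le1.001$, which gives (i).

Let $u(\nu)=z(\nu)/\bar z-e$, and let $\tilde u$ be its Chebyshev interpolant of degree $D$ on $I$. The polynomial $\tilde u$ takes its values in $\mathcal S_{\bar z}$. Consider its residual
$$R(\nu)=(\nu/\bar\mu-1)e-\tilde u_x-\tilde u_s-\tilde u_x\tilde u_s,$$
a polynomial of degree at most $2D$. On $I$ we have $\|\tilde u\|_\infty\le2\Lambda\delta_0\le1/1000$ and $\|u-\tilde u\|\le3(1+\Lambda)\delta_0$. The residual of $u$ is zero, so (2) and (4) give $\|R\|\le5\Lambda\delta_0\le1/400$ on $I$.

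Apply Lemma 3.1 and Bernstein's inequality with $\eta=1/D$, after mapping $I$ onto $[-1,1]$. For all complex $\nu$ within distance $|I|/(4D^2)=|J|$ of $I$ we obtain
$$\|R(\nu)\|\le0.02,\qquad\|\tilde u(\nu)\|_\infty\le0.003,\qquad|\nu/\bar\mu|\le1.01.$$

By (3), the pair $\bar z(e+\tilde u+v)$ satisfies the equality constraints and has products $\nu(e+g)$ exactly when
$$v=\mathcal D_{\bar z}\Big(R+\frac\nu{\bar\mu}g-\tilde u_xv_s-\tilde u_sv_x-v_xv_s\Big).$$
On the complex ball $\|v\|\le\frac12$, the right-hand side has norm at most $0.02+0.253+0.003+0.125<\frac12$. By (4) its Lipschitz constant is at most $0.51$. The fixed point iterates starting from zero are polynomials in $\nu$, and they converge uniformly on the disc. Their limit is therefore continuous, and holomorphic in the interior.

We have $\|\tilde u+v\|_\infty<1$, which gives the bound in (ii). For real $\nu$ it also shows that the pair is real and positive. By uniqueness, the pair then equals $z[\nu(e+g)]$. □

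## 4 The High-Order Predictor-Corrector IPM

The following algorithm is the MTY method with the power series predictor of [13, 22].

> **Algorithm HO-PC($r$)**
>
> **Input:** an order $r\ge1$; a point $z\in\mathcal N_2(\frac14)$ with gap $\mu_0$; a final value $\mu_1$.
>
> **while** $\mu_g>\mu_1$ **do**
>
> **Predictor step.** For $k=1,\dots,r$ compute $\Delta z^{(k)}$ from (1), with last right-hand side $-xs$ for $k=1$ and $-\sum_{j=1}^{k-1}\Delta x^{(j)}\Delta s^{(k-j)}$ for $k\ge2$. Follow the arc $z_r(\alpha)=z+\sum_{k=1}^r\alpha^k\Delta z^{(k)}$ from $\alpha=0$ for as long as it stays in $\mathcal N_2(\frac12)$. If $\alpha$ reaches 1, stop with an optimal solution.
>
> **Corrector step.** Apply the Newton corrector.
>
> **end**

An iteration uses two factorizations and $r+1$ back-solves. The arc $z_r(\alpha)$ is the Taylor polynomial of degree $r$ of $\alpha\mapsto z[(1-\alpha)xs]$. By orthogonality, its gap is $(1-\alpha)\mu_g$.

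### 4.1 The Predictor Step

**Lemma 4.1** *If an iteration starts with a gap $\mu$ in an interval $J$ of Theorem 3.5, then it decreases the gap by at least $\frac1{18}|J|\,n^{-1/(2r+2)}$.*

**Proof:** Write $xs=\mu(e+g)$ and $\rho=|J|/\mu$. By Theorem 3.5 and Cauchy's estimates, the $k$-th Taylor coefficient of $z[(1-\alpha)xs]$ has modulus at most $2z(\bar\mu)\rho^{-k}$. Hence $|z_r(\alpha)|\le4z(\bar\mu)$ for complex $|\alpha|\le\rho/2$. On that disc, every component of
$$R(\alpha)=x_r(\alpha)s_r(\alpha)-(1-\alpha)xs$$
has modulus at most $16\bar\mu+1.3\mu\le18\mu$. Each component vanishes to order $r+1$ at zero. By the Schwarz lemma,
$$\|R(\alpha)\|\le18\mu\sqrt n\,(2|\alpha|/\rho)^{r+1}.$$
For $0\le\alpha\le\frac\rho{18}n^{-1/(2r+2)}$ this is at most $\frac29\mu\le\frac14(1-\alpha)\mu$. Consequently
$$\|x_r(\alpha)s_r(\alpha)-(1-\alpha)\mu e\|\le\tfrac12(1-\alpha)\mu$$
on this range. The products stay positive, so by continuity the arc stays positive. □

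**Theorem 4.2** *For every $r\ge1$, Algorithm HO-PC($r$) stops after at most*
$$19\,n^{\frac1{2r+2}}\,\Gamma(n)\,(1+L)\ \le\ 19\,n^{\frac1{2r+2}}\,\Gamma(n)\,\mathcal K$$
*iterations, where $\Gamma(n)$ is given by (5).*

**Proof:** By Lemma 4.1, at most $1+18n^{1/(2r+2)}$ iterations start in any one interval $J$. Now use Theorem 3.5 and Lemma 2.3. □

### 4.2 A Lower Bound for All Polynomial Predictors

**Definition 4.3** *A chain is a finite sequence of polynomial arcs in $\mathcal N_2(\frac12)$, along each of which the gap is nonincreasing. The first arc starts at gap $\mu_0$, each later arc starts at the gap where its predecessor ends, and the last arc ends at gap $\mu_1$.*

The arcs may be found in any way. They need not be connected, so corrector steps are free. The predictor arcs of Algorithm HO-PC($r$), cut off at $\mu_1$, form a chain.

**Theorem 4.4** *If a chain consists of $N$ arcs of degree at most $r$, then*
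$$L\le280\,r^3\Big(N+\log_2\frac{\mu_0}{\mu_1}\Big).$$

**Proof:** Cut the arcs at the gaps $2^{-k}\mu_0$. This gives at most $N+\log_2(\mu_0/\mu_1)$ pieces. It suffices to show that the range of gaps of each piece has length $L$ at most $280r^3$.

Parametrize a piece as $(x(t),s(t))$ with $t\in[-1,1]$. Its gap $\mu(t)$ lies in some interval $[\mu_*,2\mu_*]$. In this proof, primes denote derivatives in $t$.

The polynomial $w_i=x_is_i$ has degree at most $2r$, and its values lie in $[\mu_*/2,3\mu_*]$. Taylor's formula and repeated use of Markov's inequality give, for complex $t_1$ with $|t_1-t|\le1/(28r^2)$,
$$|w_i(t_1)-w_i(t)|\le3\mu_*\big(\exp(4r^2|t_1-t|)-1\big)<\mu_*/2 .$$
Thus $x_i$ and $s_i$ have no zeros within distance $1/(28r^2)$ of $[-1,1]$. Summing over their zeros, we get $|x_i'/x_i|\le28r^3$ and $|s_i'/s_i|\le28r^3$.

Fix $t$. Let $\hat z$ be the central point with gap $\mu=\mu(t)$, and let $v=(x'/\hat x,s'/\hat s)\in\mathcal S_{\hat z}$. Lemma 2.1 gives $\|(x/\hat x,s/\hat s)-e\|\le1$, so $\|v\|_\infty\le56r^3$. The polynomial $R=xs-\mu e$ has norm at most $\mu_*$, so $\|R'\|\le4r^2\mu_*$. Differentiating $xs=\mu e+R$ yields
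$$v_x\frac s{\hat s}+v_s\frac x{\hat x}=\frac{\mu'}\mu e+\frac{R'}\mu .$$
Using (2), we conclude that
$$\Big\|\frac{\mu'}\mu(p,q)-v\Big\|=\Big\|\frac{\mu'}\mu e-v_x-v_s\Big\|\le4r^2+56\sqrt2\,r^3\le84r^3 .$$
Hence $|\mu'/\mu|\,\|(p,q)\|_\infty\le140r^3$. Integration over $[-1,1]$ finishes the proof. □

Theorems 4.2 and 4.4, together with Lemma 2.3, give the following two-sided estimate.

**Corollary 4.5** *Let $N$ be the number of iterations of Algorithm HO-PC($r$) with $r=\lceil\log_2n\rceil$. On every problem satisfying the IPC,*
$$\Omega\Big(\frac{\mathcal K}{\log^3n}\Big)\ \le\ N+T\ \le\ 2^{\sqrt{\log_2n}+\mathcal O(\log^{1/4}n)}\,\mathcal K ,$$
*where the implied constants are absolute.*

## 5 An Adaptive Large Neighborhood Predictor-Corrector IPM

We now allow the steps to cross the large neighborhood. Let $z\in\mathcal N_2(\frac18)$ be the current point and $\mu$ its gap. Put
$$\sigma=\frac1{32\sqrt n},\qquad j_{\max}=\lceil16\sqrt n\rceil,\qquad\nu_j=\mu\exp(-j\sigma)\quad(1\le j\le j_{\max}).$$
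All these targets satisfy $\nu_j\ge0.58\mu$. Let $\langle f\rangle$ denote the vector $f$ with each component clipped to $[-\frac13,\frac13]$.

*Trial $j$* starts from $u=0$ and applies $\lceil\log_2j\rceil+8$ times the map
$$\Theta(u)=\mathcal D_z\Big(\frac{\nu_je}{xs}-e-\langle u_x\rangle\langle u_s\rangle\Big).$$
The first application gives the Newton direction for the target $\nu_j$. The others are clipped second order corrections, and all use the same matrix. The trial *succeeds* if its result $u$ and the point $z^+=z(e+u)$ satisfy
$$\|u\|_\infty\le\tfrac13,\qquad\|x^+s^+-\nu_je\|\le\nu_j/100. \tag{7}$$

> **Algorithm LN-PC**
>
> **Input:** a point $z\in\mathcal N_2(\frac18)$ with gap $\mu_0$; a final value $\mu_1$.
>
> **while** $\mu_g>\mu_1$ **do**
>
> Compute the affine scaling direction, that is, (1) with $f=-e$. Let $\alpha$ be the supremum of the step sizes for which the segment stays in $\mathcal N_2(\frac14)$. If $\alpha=1$, stop with an optimal solution.
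>
> **If** $\alpha\ge\frac12$ (**affine scaling step**), take this step and apply the Newton corrector.
>
> **Else** (**clipped step**), run the trials $1,2,4,\dots$, capped at $j_{\max}$, until one fails or trial $j_{\max}$ succeeds. After a failure, bisect between it and the last success. This yields a successful index $j$ such that $j=j_{\max}$ or trial $j+1$ fails. Replace $z$ by the point $z^+$ of trial $j$.
>
> **end**

### 5.1 The Corrector Step

**Lemma 5.1** *If $\|\log z(\nu_j)-\log z(\mu)\|_\infty\le\frac18$, then trial $j$ succeeds. In particular, trial 1 succeeds.*

**Proof:** By (2) and (4), $\Theta$ is a contraction on the whole space in the norm $\|\cdot\|_z$, with factor $\sqrt2/3<\frac12$. Let $u^*=z(\nu_j)/z-e$. Lemma 2.1 gives $\|u^*\|_\infty\le\frac87\exp(\frac18)-1<0.3$. Clipping leaves $u^*$ unchanged, so by (3) it is the fixed point of $\Theta$. Hence
$$\|u^*\|_z\le2\|\Theta(0)\|_z\le2\sqrt{\tfrac87}\,\Big(\frac j{32}+\frac18\Big)\le0.34j .$$
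The result $u$ of the trial therefore satisfies $\|u-u^*\|\le\sqrt{8/7}\cdot0.34/256<0.0015$, and so $\|u\|_\infty\le\frac13$. Applying (4) to $e+u$ and $e+u^*$ gives
$$\|x^+s^+-\nu_je\|\le\tfrac98\mu\cdot\tfrac43\sqrt2\cdot0.0015<\nu_j/100 .$$
For $j=1$ the hypothesis follows from Lemma 2.3. □

### 5.2 Complexity and Quadratic Convergence

Let $V$ be the least number of intervals that cover $[\mu_1,\mu_0]$ and on each of which every component of $\log z(\mu)$ varies within a range of at most $\frac1{16}$. By Lemma 2.3, $V\le1+16L$.

**Theorem 5.2** *Algorithm LN-PC moves along segments in $\mathcal N_\infty(\frac14)$ and stops after at most $V\le16\mathcal K$ iterations. Each iteration uses at most two factorizations and $\mathcal O(\log^2n)$ back-solves. The total number of back-solves is also $\mathcal O(\sqrt n\,(1+T))$.*

**Proof:** An affine scaling iteration stays in $\mathcal N_2(\frac14)$ and ends in $\mathcal N_2(\frac18)$. Consider a clipped step, with new gap $\mu^+$. By (7),
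$$z^+\in\mathcal N_2(\tfrac18),\qquad|\log(\mu^+/\nu_j)|\le\sigma/2,\qquad\mu^+\ge\mu/2 .$$
At the point $z(e+tu)$, $0\le t\le1$, the products are
$$(1-t)xs+tx^+s^+-t(1-t)\,xs\,u_xu_s .$$
The components of the last term sum to zero and have modulus at most $\mu/32$. Thus the segment lies in $\mathcal N_\infty(\frac14)$.

We claim that every iteration with $\mu^+>0$ satisfies
$$\|\log z(\mu^+)-\log z(\mu)\|_\infty>\tfrac1{16}. \tag{8}$$
For an affine scaling step, or if $j=j_{\max}$, we have $\log(\mu/\mu^+)>\frac14$, and (8) follows from Lemma 2.3. Otherwise trial $j+1$ fails. By Lemma 5.1, $\log z(\nu_{j+1})$ is then at infinity-norm distance more than $\frac18$ from $\log z(\mu)$. By Lemma 2.3, it is within $\frac32\sigma\sqrt n=\frac3{64}$ of $\log z(\mu^+)$. This proves (8). Since the gaps decrease, at most one iteration starts in each of the $V$ intervals.

A clipped step with final index $j$ runs $\mathcal O(\log(1+j))$ trials, all of index at most $2j$. It therefore uses $\mathcal O(\log^2(1+j))$ back-solves, which is both $\mathcal O(\log^2n)$ and $\mathcal O(j)$. Since $\log(\mu/\mu^+)\ge j\sigma/2$, the final indices sum to at most $64\sqrt n\,(T+\log2)$. There are $\mathcal O(1+T)$ affine scaling steps. □

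**Theorem 5.3** *If Algorithm LN-PC is run without a final value, it either stops at an optimal solution or its gaps converge to zero quadratically.*

**Proof:** Each iteration decreases $\log\mu_g$ by at least $\sigma/2$, so the gaps tend to zero. By [24] (see also [23, Chapter 7]), there is a constant $C$, depending on the problem and on $\mu_0$, such that the affine scaling direction satisfies $\|\Delta x\Delta s\|\le C\mu^2$ at all points of $\mathcal N_2(\frac18)$ with gap $\mu\le\mu_0$.

After a step of size $\alpha$, the products are within $(1-\alpha)\mu/8+C\mu^2$ of $(1-\alpha)\mu e$. Hence all $\alpha\le1-8C\mu$ are admissible. Once $8C\mu\le\frac12$, the affine scaling step is taken and $\mu^+\le8C\mu^2$. □

## 6 Sharpness of the Bounds

In Lemma 3.3, one doubling of the degree multiplies the error by roughly the local variation of the path. We now construct a problem on which this trade-off really occurs. Each level of the construction doubles the number of oscillations of the previous one.

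Fix $K\ge1$, and take either $\epsilon_k=2^{-k-8}$ for all $k=0,\dots,K$, or $\epsilon_k=2^{-8}$ for all these $k$. Define integer multiplicities by
$$n_K=4\epsilon_K^{-2},\qquad n_k\epsilon_k^4=128\,n_{k+1}\epsilon_{k+1}^2\quad(k<K). \tag{9}$$
The problem has the form $(D)$, with free variables $t_0,\dots,t_K$ and objective $\max\,n_0\epsilon_0t_0$. For $k<K$ put $\zeta_k=\gamma_kt_{k+1}+\eta_k$, where the real constants $\gamma_k>0$ and $\eta_k$ are chosen below. The slacks are as follows.

- Level $k<K$ has $n_k$ copies of each of $1+\zeta_k\pm\epsilon_kt_k$, and $2n_k$ copies of $1-\zeta_k$.
- Level $K$ has $n_K$ copies of each of $1\pm\epsilon_Kt_K$.
- There are $n_0$ additional copies of $1-\epsilon_0t_0$.

Since $n_{k+1}\le n_k/128$, the number of slacks satisfies $n_0\le n\le8n_0$.

Let $F(a,\zeta)=-\log((1+\zeta)^2-a^2)-2\log(1-\zeta)$. Minimizing the barrier of the levels $k,\dots,K$ for a fixed value $t_k=t$ gives the functions
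$$\varphi_K(t)=-n_K\log(1-\epsilon_K^2t^2),\qquad\varphi_k(t)=\min_{\tau}\big\{n_kF(\epsilon_kt,\gamma_k\tau+\eta_k)+\varphi_{k+1}(\tau)\big\}.$$
They are even, convex and smooth on their domains. Denote the minimizer by $\tau=\Phi_k(t)$.

**Lemma 6.1** *The constants $\gamma_k,\eta_k$ can be chosen so that $0<\eta_k-\gamma_k<\eta_k+\gamma_k<\epsilon_k^2$, and so that each $\Phi_k$ is even and maps $[0,1]$ increasingly onto $[-1,1]$.*

**Proof:** We proceed from $k=K-1$ down to $k=0$. The induction hypothesis is that $[-1,1]$ lies in the domain of $\varphi_{k+1}$ and
$$0<\omega:=\varphi_{k+1}'(1)\le3n_{k+1}\epsilon_{k+1}^2 .$$
It holds for $\varphi_K$. Write $\epsilon=\epsilon_k$. By (9), $\omega/n_k\le\frac3{128}\epsilon^4$. The partial derivative
$$F_\zeta(a,\zeta)=\frac{4\zeta}{1-\zeta^2}-\frac{2a^2}{(1+\zeta)((1+\zeta)^2-a^2)}$$
is strictly increasing in $\zeta$ and strictly decreasing in $|a|$.

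For $\zeta^-\in(0,\epsilon^2/16]$ put $\lambda=F_\zeta(0,\zeta^-)$, so that $0<\lambda<0.3\epsilon^2$. We have $F_\zeta(\epsilon,\epsilon^2/4)<-0.9\epsilon^2$ and $F_\zeta(\epsilon,\epsilon^2)>0$. Hence there is a unique $\zeta^+\in(\epsilon^2/4,\epsilon^2)$ with $F_\zeta(\epsilon,\zeta^+)=-\lambda$, and it depends continuously on $\zeta^-$. Set
$$\gamma_k=\frac{\zeta^+-\zeta^-}2\ge\frac3{32}\epsilon^2,\qquad\eta_k=\frac{\zeta^++\zeta^-}2 .$$
The product $\lambda\gamma_k$ tends to zero with $\zeta^-$, and it is at least $\frac3{128}\epsilon^4$ at $\zeta^-=\epsilon^2/16$. We can therefore choose $\zeta^-$ so that $\lambda\gamma_k=\omega/n_k$.

The value $\Phi_k(t)$ is the zero in $\tau$ of
$$n_k\gamma_kF_\zeta(\epsilon t,\gamma_k\tau+\eta_k)+\varphi_{k+1}'(\tau).$$
This expression is strictly increasing in $\tau$ and strictly decreasing in $|t|$. By our choice it vanishes at $(t,\tau)=(0,-1)$ and at $(\pm1,1)$. This proves the claim about $\Phi_k$. Finally, with $\zeta=\gamma_k\Phi_k(t)+\eta_k>0$,
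$$\varphi_k'(t)=\frac{2n_k\epsilon^2t}{(1+\zeta)^2-\epsilon^2t^2}\qquad(|t|\le1), \tag{10}$$
which gives the induction hypothesis for $\varphi_k$. □

**Theorem 6.2** *For infinitely many $n$ there are a problem satisfying the IPC and values $\mu_0>\mu_1$ such that $L\le\sqrt{\log_2n}$, $V=1$, and every chain with arcs of degrees $r_1,\dots,r_N$ satisfies*
$$\sum_{j=1}^N(r_j+1)\ \ge\ 2^{\sqrt{\log_2n}-11}.$$
*If the requirement on $L$ is dropped, the same holds with the lower bound $\frac12n^{1/23}$.*

**Proof:** Choose the constants as in Lemma 6.1. The feasible set of $(D)$ is bounded, and all slacks are positive at $t=0$. Thus $A$ has full row rank and the IPC holds.

On the central path $t_{k+1}=\Phi_k(t_k)$, and $t_0$ is determined by
$$\frac1\mu=\frac1{1-\epsilon_0t_0}+\frac{\varphi_0'(t_0)}{n_0\epsilon_0}.$$
The right-hand side increases with $t_0$. By (10) it is within $3.1\epsilon_0$ of 1 for $|t_0|\le1$. Let $\mu_0$ and $\mu_1$ correspond to $t_0=-1$ and $t_0=1$. Then $T\le7\epsilon_0$. Between these values all $t_k$ lie in $[-1,1]$, so every slack is within $\epsilon_0+\epsilon_0^2$ of 1. Since $x=\mu/s$, each component of $\log z(\mu)$ has range at most $10\epsilon_0<\frac1{16}$. Hence $V=1$.

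By Lemma 6.1, the variable $t_k$ sweeps $[-1,1]$ monotonically exactly $2^k$ times. In particular, $t_K(\mu)$ is alternately $+1$ and $-1$ at $2^K+1$ values of $\mu$. Consider any point of $\mathcal N_2(\frac12)$ whose gap $\mu$ is one of these values. Lemma 2.1, applied to the $n_K$ copies of $1+\epsilon_Kt_K$, gives
$$\sqrt{n_K}\,\epsilon_K\,|t_K-t_K(\mu)|\le1+\epsilon_K .$$
By (9), $t_K$ then has the same sign as $t_K(\mu)$. Along an arc of degree $r$, the variable $t_K$ is a polynomial of degree at most $r$. Such an arc therefore covers at most $r+1$ of these gaps, and so $\sum_j(r_j+1)>2^K$.

Take $\epsilon_k=2^{-k-8}$. Then (9) gives $n_0=2^{K^2+22K+18}$, and hence $K^2\le\log_2n\le(K+11)^2$. This yields the first lower bound. The total variation of a slack of level $k$ is at most $(\epsilon_k+\epsilon_k^2)2^{k+1}$, so that of its logarithm is at most $3/256$. Counting the additional slack with level 0, each level has at most four distinct slacks. Since $\|(p,q)\|_\infty\le1+\|q\|_\infty$,
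$$L\le\frac{7+12(K+1)}{256}\le K\le\sqrt{\log_2n}.$$

For $\epsilon_k=2^{-8}$ we get $n_0=2^{23K+18}$, and therefore $2^K\ge\frac12n^{1/23}$. □

On the first family, Algorithm HO-PC($r$) with $r=\lceil\log_2n\rceil$ needs $\Omega(2^{\sqrt{\log_2n}}\,\mathcal K/\log^{3/2}n)$ iterations. So the term $\sqrt{\log_2n}$ in (5) cannot be replaced by $c\sqrt{\log_2n}$ with $c<1$, either in Theorem 3.5 or in Theorem 4.2. On both families, Algorithm LN-PC needs one iteration.

**Proposition 6.3** *For every fixed $r$ and every even $n$ there are a problem and values $\mu_0>\mu_1$ with $L\le1$ on which Algorithm HO-PC($r$) needs at least $c_rn^{1/(2r+2)}$ iterations, where $c_r>0$ depends only on $r$.*

**Proof:** Take $n/2$ independent copies of $\min\{x_1:x_1+x_2=2,\ x\ge0\}$. Here $\|(p,q)\|_\infty\le\sqrt2$ and $x_1(\mu)=1+\mu-\sqrt{1+\mu^2}$. This function is analytic and is not a polynomial. We can therefore choose $[\mu_1,\mu_0]\subseteq[1,2]$ on which $|x_1^{(r+1)}|\ge a_r>0$. Then $L\le\sqrt2\log2<1$.

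Along a predictor arc, the average of the copies of $x_1$ is a polynomial of degree at most $r$ in the gap. By Lemma 2.1 it is within $\sqrt{2/n}$ of $x_1(\mu)$. Suppose that the arc covers a subinterval of $[\mu_1,\mu_0]$ of length $\lambda$. Taking a finite difference of order $r+1$ gives
$$a_r\Big(\frac\lambda{r+1}\Big)^{r+1}\le2^{r+1}\sqrt{2/n}.$$
Hence $\lambda\le C_rn^{-1/(2r+2)}$ with $C_r$ depending only on $r$. □

## 7 Conclusion

Up to the logarithm of the gap reduction and a factor $n^{o(1)}$, the infinity-norm curvature integral gives the iteration count of the predictor-corrector method of order $\lceil\log_2n\rceil$ on every strictly feasible problem. The largest possible ratio of that count to $\mathcal K$ is $2^{(1+o(1))\sqrt{\log_2n}}$, attained for infinitely many $n$. A large neighborhood algorithm with clipped correctors removes this factor from the number of factorizations, and pays $\mathcal O(\log^2n)$ back-solves for each.

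Our lower bounds concern only arcs in the small neighborhood, and the clipped corrector is not a self-regular direction. It remains open whether a method with one self-regular corrector per iteration, as in [20], can be bounded by $n^{o(1)}\mathcal K$.
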